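\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bth}{\boldsymbol{\theta}}
\newcommand{\FR}{\mathcal{F}_R}
\newcommand{\DS}{\mathcal{D}_S}
\newcommand{\DT}{\mathcal{D}^*}
\newcommand{\gS}{\hat\gamma_S}
\newcommand{\gD}{\hat\gamma_{\DT}}
\newcommand{\SV}{\textup{\texttt{SurVerify}}}

\title{Testing Credibility of Surveys without Generalization Bounds:\\ A Short Proof for \SV}
\author{Claude}
\date{Autonomous unpublished manuscript}

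\begin{document}
\maketitle

\begin{abstract}
The algorithm \SV{} of Basu et al.\ (2024) uses a few fresh samples to test whether a linear model fitted to a survey is close to the model of the population. Its analysis rests on Rademacher complexity. We prove its three guarantees, with the stated order of sample complexity, from two elementary lemmas. The main point is that the tester needs no generalization bound. It only needs the training loss not to fall far below the noise variance, and once the covariates are fixed, the fluctuation of that loss is affine in the coefficients. The argument also improves the rejection guarantee. Two numerical settings of the algorithm, the validation size and the penalty, have to be corrected: we show by explicit examples that the theorem is false for the printed ones.
\end{abstract}

\section{Introduction}

A survey can misrepresent a population and still lead to the right regression model. \citet{basu2024} therefore proposed to test the fitted model instead of the sampling distribution. Their algorithm, \SV, compares the model's loss on the survey with its loss on a small validation sample from the population. Their main result (Theorem~8 of that paper, \emph{Correctness of \SV}) gives guarantees for this test with a validation size that does not depend on the dimension.

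Their proof bounds the expected loss of the fitted model on new survey data. For this it imports the Rademacher generalization theorem, which is built on McDiarmid's inequality, symmetrization and the contraction principle, together with an estimate of the Rademacher complexity of the $\ell_1$ ball. The expected loss is then used only as an upper bound on the noise variance. This suggests a question.
\begin{center}
\textit{Can the training loss be compared with the noise variance directly?}
\end{center}
It can, by expanding a square.

\subsection{Problem Formulation}

A survey $S=((\bx_i,y_i))_{i\le m}$ consists of independent draws from a distribution $\DS$ on $\mathbb{R}^d\times\mathbb{R}$. The tester can also sample, independently of $S$, from the population distribution $\DT$. The model class and the training loss are
\[
\FR=\{\bx\mapsto\langle\bth,\bx\rangle:\|\bth\|_1\le R\},
\qquad
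\hat L(f)=\frac1m\sum_{i=1}^m\bigl(y_i-f(\bx_i)\bigr)^2 .
\]
Let $f_S$ minimize $\hat L$ over $\FR$, and let $f^*$ minimize $\E_{\DT}(y-f(\bx))^2$ over $\FR$.

\begin{definition}[\textbf{Close and Far Surveys}]
Put $\Delta=\bigl(\E_{\bx\sim\DT}(f_S(\bx)-f^*(\bx))^2\bigr)^{1/2}$, which is a function of $S$. We call $S$ \emph{$\kappa$-close} to credible if $\Delta\le\kappa$, and \emph{$\kappa$-far} if $\Delta\ge\kappa$.
\end{definition}

\subsection{Our Contributions}

We work under the hypotheses used by \citet{basu2024}.

\begin{assumption}[\textbf{Linear Regression Model}]\label{as:model}
Under each of $\DS$ and $\DT$ we have $y=g(\bx)+\eta$ for some $g\in\FR$, where $\E[\eta\bx]=0$ and $\Var[\eta\mid\bx]=\E\eta^2=\sigma^2$. The two distributions have the same $\sigma$, and may differ in all other respects.
\end{assumption}

\begin{assumption}[\textbf{Bounded Variables}]\label{as:bounded}
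Under both distributions $|y|\le\tau$ and $\|\bx\|_\infty\le\zeta$, where $\zeta R\le\tau$.
\end{assumption}

Some of these conditions appear only in Appendix~C of their paper, which imposes $\zeta R\le\tau$ and takes the best function in $\FR$ to have expected loss $\sigma^2$ under both distributions.

\medskip\noindent\textbf{1. A Short Proof of Correctness.}
We prove all three guarantees of \SV{} with $O(\tau^2\log(4/\delta)/\epsilon^2)$ validation samples (Section~\ref{sec:test}). The only nontrivial results we cite are Hoeffding's inequality and the weak law of large numbers. No Rademacher averages, Lipschitz constants or consistency of $f_S$ are involved. The distance that guarantees rejection drops from $\kappa+2\epsilon+2\sigma$ to $\kappa+2\epsilon+\sigma$.

\medskip\noindent\textbf{2. Necessary Corrections.}
With the validation size and penalty printed in the original pseudocode, the theorem is false (Section~\ref{sec:constants}). We multiply the validation size by $8$ and fix the powers of $\tau$ and $R$ in the penalty. Our penalty is smaller than the one that the Rademacher argument justifies.

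\medskip
Appendix~\ref{app:related} discusses earlier work and the origin of the ideas we use.

\section{Notations and Preliminaries}

\textbf{Notations.} Bold letters are vectors and logarithms are natural. For a confidence parameter $\delta\in(0,1]$ we abbreviate
\[
\ell=\log\frac4\delta,\qquad
A=\sqrt{\frac{2\log(2d)}{m}},\qquad
B=\sqrt{\frac{\ell}{2m}} .
\]

\begin{lemma}[\textbf{Hoeffding's Inequality}; \citealp{hoeffding1963}]\label{lem:hoeffding}
Let $Z_1,\dots,Z_m$ be independent, each taking values in an interval of length at most $w$. For every $s>0$,
\[
\Pr\Bigl[\frac1m\sum_{i=1}^m(Z_i-\E Z_i)>w\sqrt{\frac{s}{2m}}\Bigr]\le e^{-s}.
\]
\end{lemma}

\section{\SV: The Tester and Its Guarantees}\label{sec:test}

Algorithm~\ref{alg:sv} is the tester of \citet{basu2024}, with its validation size $t$ and its penalty $p$ written as parameters. Their pseudocode sets these to
\begin{equation}\label{eq:printed}
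t_0=\Bigl\lceil\frac{\tau^2\ell}{2\epsilon^2}\Bigr\rceil,
\qquad
p_0=8\tau\zeta R^2A+3\tau B .
\end{equation}

\begin{algorithm}[h]
\caption{\SV$(S,\DT,\kappa,\epsilon,R,t,p)$}\label{alg:sv}
\begin{algorithmic}[1]
\State Compute a minimizer $f_S$ of $\hat L$ over $\FR$, and set $\gS\gets\hat L(f_S)+p$.
\State Draw $t$ independent samples from $\DT$, and let $\gD$ be the average of $(y-f_S(\bx))^2$ over them.
\State Output REJECT if $\sqrt{\gD}>\sqrt{\gS}+\kappa+\epsilon$, and ACCEPT otherwise.
\end{algorithmic}
\end{algorithm}

\paragraph{High-level Overview of the Proof.}
Fix the survey covariates. Every model then has expected training loss at least $\sigma^2$, and the part of the loss that is quadratic in $\bth$ is no longer random. What remains is determined by $d+1$ scalar averages, and Hoeffding's inequality gives $\gS\ge\sigma^2$. On the validation side, a Chernoff bound places $\sqrt{\gD}$ within $\epsilon$ of $\sqrt{\sigma^2+\Delta^2}$, a number between $\Delta$ and $\Delta+\sigma$. Appendix~\ref{app:main} gives the complete proof.

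\begin{theorem}[\textbf{Correctness of \SV}]\label{thm:main}
Let Assumptions~\ref{as:model} and~\ref{as:bounded} hold, let $\epsilon,\delta\in(0,1]$ and $\kappa\ge0$, and suppose that
\begin{equation}\label{eq:settings}
t\ge\frac{4\tau^2\ell}{\epsilon^2},
\qquad
p\ge p_*:=2\tau\zeta RA+\tau(\tau+4\zeta R)B .
\end{equation}
For every $m$, with probability at least $1-\delta$:
\begin{enumerate}
\item[1.] if $S$ is $\kappa$-close, then \SV{} accepts;
\item[2.] if \SV{} rejects, then $S$ is $\kappa$-far.
\end{enumerate}
Now let $m\to\infty$ and $p\to0$ (as holds for $p_*$ and $p_0$), with everything else fixed. For all large $m$, with probability at least $1-\delta$:
\begin{enumerate}
\item[3.] if $S$ is $(\kappa+2\epsilon+\sigma)$-far, then \SV{} rejects.
\end{enumerate}
In particular, $\lceil4\tau^2\log(4/\delta)/\epsilon^2\rceil$ samples from $\DT$ suffice.
\end{theorem}

\begin{remark}[Reading the Statement]
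As in the original proof, probabilities are over both the survey and the validation sample. The original Part~3 is printed with $2\mathbf{\Sigma}_{\mathbf q}$ in its threshold; its proof shows that $2\sigma$ is meant.
\end{remark}

\begin{remark}[Comparison of Penalties]
On $[-\tau,\tau]^2$ the squared loss is bounded by $4\tau^2$ and is $4\tau$-Lipschitz in the prediction. With these constants, the Rademacher argument yields the penalty $8\tau\zeta RA+12\tau^2B$, whereas $p_*\le2\tau\zeta RA+5\tau^2B$. The printed penalty $p_0$ also satisfies~\eqref{eq:settings} whenever $R\ge1/4$ and $\tau+4\zeta R\le3$.
\end{remark}

\begin{remark}[Running the Original Pseudocode]
The unedited algorithm satisfies~\eqref{eq:settings} if it is given $\max\{\sqrt8\,\tau,\ \tau/(4R),\ 5\tau^2/3\}$ as its response bound in place of $\tau$. For normalized data, $\tau=\zeta=R=1$, this input is $\sqrt8$.
\end{remark}

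\begin{remark}[Extensions to Private Surveys]
The proof of Parts~1 and~2 does not use that $f_S$ minimizes $\hat L$. It applies to any $f_S\in\FR$ chosen independently of the validation sample. This includes the two \texttt{PriVerify} algorithms of \citet{basu2024}, which fit $f_S$ to a privatized survey and compute $\hat L(f_S)$ on $S$. Under~\eqref{eq:settings} they satisfy Parts~1 and~2 for every $m$, even without their additional privacy penalty.
\end{remark}

\section{Failure of the Printed Settings}\label{sec:constants}

The settings~\eqref{eq:printed} come from two slips. The penalty $p_0$ uses incorrect values for the range and the Lipschitz constant of the loss. The size $t_0$ is derived by passing from $|a^2-b^2|$ to $|a-b|$ with the bound $a+b\le4\tau$, where a lower bound on $a+b$ would be needed. A different proof cannot rescue either setting.

\begin{theorem}[\textbf{Both Settings Must Change}]\label{thm:counter}
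Under Assumptions~\ref{as:model} and~\ref{as:bounded}, each of the following cases has an instance in which $S$ is always $\kappa$-close, yet \SV{} rejects with probability greater than $\delta$:
\begin{enumerate}
\item $t=t_0$, for any penalty tending to $0$ and all large $m$;
\item $p=p_0$ with $\tau=1$ and $R$ small, for any $t$;
\item $p=p_0$ with $R=1$ and $\tau$ large, for any $t$.
\end{enumerate}
\end{theorem}

The examples are in Appendix~\ref{app:counter}. They play no part in the proof of Theorem~\ref{thm:main}.

\section{Conclusion}

With its two settings corrected, \SV{} can be analysed through scalar averages alone. The survey only has to supply an upper estimate of the noise variance, and this does not require knowing how the fitted model generalizes. We have not optimized the constants in~\eqref{eq:settings}, and we have not revisited the separate results of \citet{basu2024} on estimating regression coefficients under local privacy.

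\appendix

\section{Related Work}\label{app:related}

\subsection{Testing Credibility of Surveys}

The problem, the algorithm and the plan of comparing both losses with $\sigma^2$ are due to \citet{basu2024}. They obtain $\gS\ge\sigma^2$ from \citet[Theorem~11.3]{mohri2018} and \citet{awasthi2020}, and they argue Part~3 through the convergence of $f_S$. Their sequel \citep{basu2025} studies a different tester, which compares squared losses, requires a minimum survey size and covers more model classes. Its analysis also uses Rademacher complexity. The standard decomposition~\eqref{eq:pythagoras} below is applied to credibility testing there.

\subsection{Lasso Estimates and Tail Bounds}

Neither of our two techniques is new. Expanding the square and bounding the linear term by $\ell_1$--$\ell_\infty$ duality is the ``slow rate'' argument for the Lasso \citep{buhlmann2011}. \citet{chatterjee2013} carries it out conditionally on the covariates, and then controls all $d^2$ empirical second moments to reach the population loss, a step we can omit. The closest precedent for Lemma~\ref{lem:survey} that we know is \citet[Lemma~2]{yu2017}, which compares the optimal value of the penalized Lasso with the empirical noise variance. Lemma~\ref{lem:root} is a form of the square-root inequalities of \citet{okamoto1959} for the binomial distribution. Our contribution is to observe that these two devices suffice for \SV.

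\section{Proofs of Section~\ref{sec:test}: Testing Credibility}\label{app:main}

\begin{lemma}[\textbf{Training Loss and Noise Variance}]\label{lem:survey}
With probability at least $1-\delta/2$, every $f\in\FR$ satisfies $\hat L(f)+p_*\ge\sigma^2$.
\end{lemma}

\begin{proof}
Condition on $\bx_1,\dots,\bx_m$, and write $\E'$ for the conditional expectation. The $y_i$ remain independent and have variance $\sigma^2$, so $\E'\hat L(f)\ge\sigma^2$ for each $f=\langle\bth,\cdot\rangle$. When we expand the squares, the terms quadratic in $\bth$ cancel:
\[
\E'\hat L(f)-\hat L(f)=U+\langle\bth,\bv\rangle,
\qquad
U=\frac1m\sum_i(\E'y_i^2-y_i^2),\quad
\bv=\frac2m\sum_i(y_i-\E'y_i)\,\bx_i .
\]
The variables $y_i^2$ and $2y_ix_{ij}$ lie in intervals of length $\tau^2$ and $4\tau\zeta$, respectively. Apply Lemma~\ref{lem:hoeffding} to $U$ with $s=\ell$, and to each of the $2d$ averages $\pm v_j$ with $s=\ell+\log(2d)$. Outside an event of probability at most $2e^{-\ell}=\delta/2$,
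\[
U\le\tau^2B
\qquad\text{and}\qquad
\|\bv\|_\infty\le4\tau\zeta\,(B+A/2).
\]
Then $\sigma^2-\hat L(f)\le U+R\|\bv\|_\infty\le p_*$ for all $f\in\FR$.
\end{proof}

\begin{lemma}[\textbf{Square Root of an Average}]\label{lem:root}
Let $W_1,\dots,W_t$ be i.i.d.\ in $[0,M]$. Put $r=(\E W_1)^{1/2}$ and $\hat r=(\frac1t\sum_iW_i)^{1/2}$. For $u>0$, each of the events $\hat r>r+u$ and $\hat r<r-u$ has probability at most $e^{-tu^2/M}$.
\end{lemma}

\begin{proof}
Rescale so that $M=1$, and let $a=r\pm u$ be the threshold of the event. We may assume $r,a>0$, since otherwise the event is null. Put $\lambda=\log(a/r)$, so that $\lambda\ge1-r/a$. By convexity,
\[
\E e^{\lambda W_i}\le1+(e^\lambda-1)r^2\le e^{r(a-r)} .
\]
Since $\lambda$ has the sign of $a-r$, the event implies $\lambda\sum_iW_i\ge t\lambda a^2\ge ta(a-r)$. By Markov's inequality its probability is at most $e^{tr(a-r)-ta(a-r)}=e^{-tu^2}$.
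\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}: Correctness of \SV}

Given $S$, the validation losses are i.i.d., and they lie in $[0,4\tau^2]$ because $|f_S(\bx)|\le\zeta R\le\tau$. Since $\E[\eta\bx]=0$, the function $g$ of Assumption~\ref{as:model} for $\DT$ equals $f^*$ almost surely, and the mean of these losses is
\begin{equation}\label{eq:pythagoras}
r^2=\sigma^2+\Delta^2,
\qquad\text{so that}\qquad
\Delta\le r\le\Delta+\sigma .
\end{equation}
We use Lemma~\ref{lem:root} conditionally on $S$, with $M=4\tau^2$ and $\hat r=\sqrt{\gD}$.

\paragraph{Proof of the First and Second Parts.}
By Lemmas~\ref{lem:survey} and~\ref{lem:root} and by~\eqref{eq:settings}, we have $\sigma\le\sqrt{\gS}$ and $\hat r\le r+\epsilon$, except with probability at most $\delta/2+\delta/4$. When both hold,
\[
\hat r\le\sqrt{\gS}+\Delta+\epsilon .
\]
So $\Delta\le\kappa$ implies acceptance, and rejection implies $\Delta>\kappa$.

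\paragraph{Proof of the Third Part.}
Put $u=2\tau\sqrt{\log(2/\delta)/t}$, and note that $u<\epsilon$ by~\eqref{eq:settings}. By Lemma~\ref{lem:root}, $\hat r\ge r-u$ except with probability at most $\delta/2$. Comparing the minimizer $f_S$ with the function $g$ for $\DS$ gives $\gS\le\frac1m\sum_i\eta_i^2+p$, and the right side tends to $\sigma^2$ in probability. Hence, for all large $m$, we have $\sqrt{\gS}<\sigma+\epsilon-u$ except with probability at most $\delta/2$. When both bounds hold and $\Delta\ge\kappa+2\epsilon+\sigma$,
\[
\hat r\ge\Delta-u\ge(\sigma+\epsilon-u)+\kappa+\epsilon>\sqrt{\gS}+\kappa+\epsilon ,
\]
and \SV{} rejects. \qed

\section{Proofs of Section~\ref{sec:constants}: The Counterexamples}\label{app:counter}

\paragraph{Proof of the First Part of Theorem~\ref{thm:counter}.}
Take $d=R=1$, $\tau=\zeta=1/2$, $\kappa=1/4$, $\epsilon=1/\sqrt2$ and $\delta=4e^{-8}$, so that $t_0=2$. Let $\DS$ be the point mass at $(1/2,-1/2)$. Then $f_S(x)=-x$ and $\gS=p$. Under $\DT$ let $y=x$, where $x=1/2$ with probability $1/16$ and $x=0$ otherwise. Then $\sigma=0$ and $\Delta=\kappa$. With probability $1/256>\delta$, both validation points have $x=1/2$, which gives $\gD=1$. Since $\kappa+\epsilon<0.96$, the tester then rejects as soon as $\sqrt p\le0.04$.

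\paragraph{Proof of the Second Part.}
Take $\tau=1$, $R=1/100$, $\zeta=100$, $m=1000$, $d=2^m$, $\kappa=\epsilon=1/4$ and $\delta=1/2$. Then $p_0=0.08A+3B<1/4$. Under both distributions let $y$ be a uniform sign independent of $\bx$. Let $\bx$ be uniform on $\{\pm\zeta\}^d$ under $\DS$, and zero under $\DT$. Then $\sigma=1$, $\Delta=0$ and $\gD=1$. With probability $1-(1-2^{-m})^d>1-1/e>\delta$, some coordinate $j$ satisfies $Rx_{ij}=y_i$ for all $i$. In that case $\hat L(f_S)=0$, so $\sqrt{\gS}+\kappa+\epsilon<1$ and the tester rejects.

\paragraph{Proof of the Third Part.}
Take $d=m=\zeta=R=1$, $\tau=100$, $\kappa=\epsilon=1/2$ and $\delta=1/5$. Then $p_0<40^2$. Under both distributions let $x=0$, and let $y$ equal $0,\tau,-\tau$ with probabilities $1/2,1/4,1/4$. Then $\Delta=0$. With probability $1/2$ the survey response is $0$, and the rejection threshold is below $41$. Independently, with probability at least $1/2$, at least half of the validation responses are nonzero, and then $\sqrt{\gD}\ge\tau/\sqrt2>70$. So the tester rejects with probability at least $1/4>\delta$. \qed

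\end{document}
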